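# The capacity of collision cones for robot swarms with constant but different speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers based on collision cones keep a swarm safe once no two robots are on a collision course. This paper asks whether such a state exists when the robots cannot brake. We consider $N$ planar unicycles whose speeds are independent, uniform on a fixed interval, and independent of the positions. A central planner may choose every heading. For any densely packed placement, with high probability only $O(N^{3/4}\log^2N)$ robots can be put outside each other's cones, and a square grid attains $N^{3/4}$. For uniformly random placements, we determine the largest safe subswarm up to logarithmic factors, as a function of density and prediction horizon. We also determine it, up to logarithmic factors, when cones are replaced by arbitrary controllers with bounded turn rate. The proofs combine Kakeya-type estimates for space-time tubes with the method of graph containers.

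## I. Introduction

Collision cones [2] and velocity obstacles [3] declare two robots safe if they would not collide while keeping their present velocities. The criterion suits fixed-wing aircraft because it never asks a vehicle to stop. It underlies heading-only conflict resolution in air traffic [4] and reactive laws for vehicles with constant speed [5], [6]. Bautista and García de Marina [1] combine a collision cone control barrier function (C3BF) with an overtaking rule, aiming at dense, fish-like swarms of unicycles with constant but different speeds.

Their guarantee assumes that the swarm starts in the safe set. If the speeds are equal, parallel headings meet this requirement. If the velocities are free, even an infinite lattice can move safely with pairwise distinct velocities [9]. With prescribed and different speeds, however, $N$ headings must satisfy $\binom N2$ nonconvex constraints. Whether they can do so decides whether any cone-based design scales. A phase transition is known for one vehicle among static random obstacles [8], but we know of no corresponding limit when all the obstacles move and cooperate.

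We find this limit for swarms whose speeds are independent, uniform on a fixed interval, and independent of the positions. Let $n$ be the density, $r$ the collision distance and $H$ the look-ahead distance, capped at the size of the swarm. Suppose that $H/r$ is large, $nr^2\le1$ and $d:=nrH\ge1$. The following statements hold up to logarithmic factors.

- For uniformly random positions, the largest subswarm that admits safe headings has $N/\sqrt d$ robots.
- With an unlimited horizon, no densely packed placement does better than $N^{3/4}$. The spacing that guarantees safe headings for all $N$ robots is $r\sqrt N$.
- For uniformly random positions and turning radius $R$, the largest subswarm that *any* controller can keep collision-free forever obeys the first law with $H=\sqrt{rR}$, provided the swarm is at least that wide.

Thus, at a fixed density, a positive fraction of the swarm can be kept safe, while cones with an unlimited horizon certify a vanishing fraction. The first law also extends to robots that can change speed slightly, with a subpolynomial loss in place of the logarithms.

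The main idea is that robots with a common speed and well-spread starting points cannot confine their trajectories to a small part of space-time. Different speeds must therefore meet. This step uses the Nikodym maximal function of Mockenhaupt, Seeger and Sogge [10] or, if speeds can change, the Kakeya theorem of Wang and Zahl [11], [12]. To handle a planner who sees all the speeds before choosing, we adapt the Kleitman–Winston container algorithm [13], [14].

Section II states the problem. Section III proves the capacity law for collision cones, and Section IV treats arbitrary controllers. Section V concludes.

## II. Preliminaries and problem formulation

### A. Notation and the unicycle model

Robot $i\in\{1,\dots,N\}$ has position $p_i\in\mathbb R^2$, heading $\theta_i$ and constant speed $s_i$, with dynamics
$$\dot p_i=v_i=s_ie_{\theta_i},\qquad \dot\theta_i=\omega_i,\qquad e_\theta:=(\cos\theta,\sin\theta).$$
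Put $p_{ij}=p_j-p_i$ and $v_{ij}=v_j-v_i$. A collision occurs when $\|p_{ij}\|<r$.

The speeds lie in $\mathcal S=[s,(1+\Delta)s]$, where $\Delta\in(0,1]$ is fixed. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\Delta$ unless a subscript shows otherwise. We write $|E|$ for Lebesgue measure and $\#$ for cardinality.

### B. Collision cones

**Definition 1** (Safety with horizon $T$). For $T\in(0,\infty]$, a set of robots is *$T$-safe* if each of its pairs satisfies $\|p_{ij}+tv_{ij}\|\ge r$ for all finite $t\in[0,T]$.

The C3BF in [1] is
$$h=p_{ij}^\top v_{ij}+\|v_{ij}\|\sqrt{\|p_{ij}\|^2-\rho^2},$$
with an adaptive radius $r\le\rho\le\|p_{ij}\|$. The inequality $h\ge0$ says that the ray $p_{ij}+tv_{ij}$ misses the open disc of radius $\rho$. Hence a swarm with $h\ge0$ for all pairs is $\infty$-safe, and our upper bounds apply to every design of $\rho$.

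### C. Problem formulation

**Assumption 1** (Mixed swarm). The initial positions lie in $Q=[0,\Lambda]^2$, and $n:=N/\Lambda^2$ satisfies $nr^2\le1$. All positions and speeds are mutually independent, and the speeds are uniform on $\mathcal S$. For some $\gamma\ge1$, every axis-parallel square of side $r$ contains at most $\gamma nr^2$ robots in expectation.

We call the swarm *uniform* if the positions are uniform on $Q$, in which case $\gamma=1$. Deterministic placements with mutual distances at least $r$ are also covered, with $\gamma=4/(nr^2)$.

To include weak brakes, fix $\eta\in[0,1]$ and call $v_i$ *admissible* if $\big|\|v_i\|-s_i\big|\le\eta s$. Constant speed is the case $\eta=0$.

**Problem 1** (Capacity). A planner sees all positions and speeds and may discard robots. Determine:

1. the largest number $M_{T,\eta}$ of robots that can be given admissible velocities making them $T$-safe;
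2. the largest number $M_\Omega$ of robots that, at their constant speeds, can be given initial headings and inputs $|\omega_i|\le\Omega$ under which they never collide.

## III. The capacity of collision cones

Throughout this section,
$$H=\min\{sT,\Lambda\},\qquad d=nrH,\qquad L=\log(H/r).$$
We assume that $d\ge1$ and that $H/r$ exceeds a large constant. Since $nr^2\le1$,
$$d\le H/r,\qquad d\le\sqrt N. \tag{1}$$
The loss in our estimates is
$$K=CL^2\ \text{ if }\eta=0,\qquad K=C_\varepsilon(H/r)^\varepsilon\ \text{ if }\eta>0, \tag{2}$$
where $\varepsilon>0$ is arbitrary. The constants are taken large enough that $K\ge L^2$ and Lemma 1 below holds.

### A. The conflict graph

Divide $Q$ into square *tiles* of side $H'=\Lambda/\lceil\Lambda/H\rceil\in[H/2,H]$. Consider one tile and choose units with $H'=s=1$. The tile becomes $[0,1]^2$, and $T\ge1$.

Let $\delta=1/\lceil10H'/r\rceil\asymp r/H$. Divide the tile into square *cells* of side $\delta$. Divide $\mathcal S$ into $B=\lceil\Delta/\delta\rceil$ equal *bins* with midpoints $\sigma_b$. A *type* is the product of a cell and a bin. Its relative measure in $[0,1]^2\times\mathcal S$ is $\mu=\delta^2/B$.

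For each bin, choose a set $V_b$ of $O(\delta^{-2})$ points of the ring $\{v:\big|\|v\|-\sigma_b\big|\le\eta\}$ such that every point of the ring is within $\delta$ of $V_b$. A *vertex* is a triple $x=(a,b,v)$, where $a$ is a cell centre, $b$ is a bin and $v\in V_b$. Note that $\|v\|\le3$. The *tube* of $x$ is
$$\Gamma_x=\{(p,t)\in\mathbb R^2\times[0,1]:\|p-a-tv\|\le\delta\},\qquad|\Gamma_x|=\pi\delta^2.$$
Two distinct vertices are *adjacent* if their tubes intersect.

A robot with an admissible velocity can be rounded to a vertex of its own type, with a velocity error of at most $2\delta$. This moves its trajectory by at most $3\delta$ during $[0,1]$. Two robots rounded to adjacent vertices would come within $8\delta<r/H'$ of each other. Hence a $T$-safe set of robots in the tile gives an independent set of vertices.

### B. Conflicts cannot be steered away

**Lemma 1.** *Let $X$ be a set of vertices with the same bin and distinct cells. If a measurable set $E$ satisfies $|\Gamma_x\cap E|\ge|\Gamma_x|/4$ for all $x\in X$, then $\delta^2\#X\le K|E|$.*

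*Proof.* We may assume that $E$ lies in the union of the tubes.

*Case $\eta=0$.* All the velocities have the same norm $\sigma\in[1,2]$. We use a maximal estimate of the kind in [10], and include its Fourier proof to fix the power of the logarithm.

Let $f=\mathbf 1_E$, let $\psi$ be the uniform probability density on the disc of radius $2\delta$, and put
$$A(p,\theta)=\int_0^1\big(f(\cdot,t)*\psi\big)(p+t\sigma e_\theta)\,dt.$$
On the cell of each $x\in X$ we have $\sup_\theta A\ge1/16$. It therefore suffices to prove
$$\big\|\sup_\theta|A|\big\|_{L^2(\mathbb R^2)}\lesssim\log(1/\delta)\,\|f\|_{L^2(\mathbb R^3)}. \tag{3}$$

The Fourier transform of $A$ in $p$ is $\hat\psi(\xi)\hat f(\xi,-\sigma\xi^\top e_\theta)$. Put
$$G=|\hat f|^2+|\partial_\tau\hat f|^2,\qquad J(\xi)=\int|\hat f(\xi,\tau)|^2d\tau.$$
Since $f$ is supported in $0\le t\le1$, both $\sup_\tau G(\xi,\tau)$ and $\int G(\xi,\tau)\,d\tau$ are $\lesssim J(\xi)$.

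Let $D_0$ be the unit disc and $D_j=\{2^{j-1}<\|\xi\|\le2^j\}$ for $j\ge1$. On $D_j$ we have $|\hat\psi|\lesssim\beta_j:=\min\{1,(2^j\delta)^{-1}\}$. Let $\alpha$ be the angle from $\xi$ to $e_\theta$, and set $k_j=\lfloor j/2\rfloor$. Take a smooth partition of unity $\sum_{k=0}^{k_j}\chi_{jk}(\alpha)=1$ with $|\chi_{jk}'|\lesssim2^k$, such that on the support of $\chi_{jk}$
$$|\sin\alpha|\asymp2^{-k}\ \text{ if }k<k_j,\qquad|\sin\alpha|\lesssim2^{-k}\ \text{ if }k=k_j.$$
Define $A_{jk}$ by $\hat A_{jk}=\mathbf 1_{D_j}\chi_{jk}\hat A$, and put $\lambda=2^{j-k}\ge2^k$.

For $k<k_j$, the substitution $\tau=-\sigma\|\xi\|\cos\alpha$ is at most two-to-one and has $|d\tau/d\alpha|\asymp\lambda$. Hence
$$\lambda\int|\hat A_{jk}|^2d\theta+\lambda^{-1}\int|\partial_\theta\hat A_{jk}|^2d\theta\lesssim\beta_j^2J_{jk}(\xi), \tag{4}$$
where $J_{jk}(\xi)$ is the integral of $G(\xi,\cdot)$ over the values of $\tau$ that occur. For $k=k_j$, the support has length $\lesssim1/\lambda$ and $|d\tau/d\alpha|\lesssim\lambda$, so (4) holds with $J_{jk}=J$. Because $\tau$ determines $|\sin\alpha|$, we have $\sum_kJ_{jk}\lesssim J$.

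A function $u$ on the circle satisfies $\sup|u|^2\lesssim\lambda\int|u|^2+\lambda^{-1}\int|u'|^2$ for every $\lambda\ge1$. Together with (4) and Plancherel's theorem, this gives
$$\big\|\sup_\theta|A_{jk}|\big\|_2^2\lesssim\beta_j^2\int_{D_j}J_{jk}(\xi)\,d\xi.$$
Summing the norms and applying Cauchy–Schwarz bounds the left side of (3) by a constant times
$$\Big(\sum_j(j+1)\beta_j^2\Big)^{1/2}\|f\|_2\lesssim\log(1/\delta)\|f\|_2.$$

*Case $\eta>0$.* We use the theorem of Wang and Zahl [11], in the form of [12, Theorem 1.1]:

> For every $\varepsilon>0$ there is $\beta>0$ such that the following holds for all small $\delta$. Let $\mathbb T$ be a finite set of $\delta$-neighbourhoods of unit segments in $\mathbb R^3$, with $\sum_{\Gamma\in\mathbb T,\,\Gamma\subset W}|\Gamma|\le\delta^{-\beta}|W|$ for every convex $W$. If $Y(\Gamma)\subset\Gamma$ and $\sum|Y(\Gamma)|\ge\delta^\beta\sum|\Gamma|$, then $|\bigcup Y(\Gamma)|\ge\delta^\varepsilon\sum|\Gamma|$.

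Extend the axis of each $\Gamma_x$ to length $4$, and let $\Gamma_x^*\supset\Gamma_x$ be its $\delta$-neighbourhood. Then $|\Gamma_x\cap E|\gtrsim|\Gamma_x^*|\asymp\delta^2$. A convex set containing $k\ge1$ of the sets $\Gamma_x^*$ contains $k$ cells in the plane $t=0$ and a point with $t=1$. Its volume is thus at least $k\delta^2/3$. After scaling by $1/4$, the theorem gives $\delta^2\#X\le C_\varepsilon\delta^{-\varepsilon}|E|$. For $\delta$ bounded below, this inequality is trivial. ∎

For a set $U$ of vertices, let $m(U)$ be the total relative measure of the types that occur in $U$. Give each $x\in U$ the weight
$$w(x)=\frac{\mu}{\#\{\text{vertices of }U\text{ with the type of }x\}}.$$
The weights sum to $m(U)$.

**Lemma 2.** *If $m(U)\ge CK(\eta+\delta)$, then some $x\in U$ has neighbours in $U$ of total weight at least $c\,\delta\,m(U)^2/K$.*

*Proof.* Write $m=m(U)$. Let $N_b$ be the number of types with bin $b$ that occur in $U$, and set
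$$f_b=\sum_{x\in U\text{ with bin }b}\frac{w(x)}\mu\mathbf 1_{\Gamma_x},\qquad\int f_b=\pi\delta^2N_b.$$

We first remove the peaks of $f_b$. The set $E_b=\{f_b>4\pi K\}$ has measure at most $\delta^2N_b/(4K)$. By Lemma 1, at most $N_b/4$ of these types have a vertex with $|\Gamma_x\cap E_b|\ge|\Gamma_x|/4$. Therefore $\int_{E_b}f_b\le\frac12\int f_b$.

Put $g_b=f_b\mathbf 1_{E_b^c}\le4\pi K$ and $g=B^{-1}\sum_bg_b$. Then $\pi m/2\le\int g\le\pi m$. Since $g$ is supported in $[-4,5]^2\times[0,1]$, Cauchy–Schwarz gives
$$\frac1{B^2}\sum_{b,b'}\int g_bg_{b'}=\int g^2\ge\frac{m^2}{33}. \tag{5}$$

Let $u=c_0m/K$ for a small constant $c_0$. By hypothesis, we may assume that $u\ge4(\eta+\delta)$. For each $b$, at most $3uB/\Delta$ bins satisfy $|\sigma_b-\sigma_{b'}|\le u$. These pairs contribute at most
$$\frac{3u}\Delta\cdot4\pi K\cdot\pi m\le\frac{m^2}{66}$$
to (5).

For all other pairs of bins, the velocities differ by at least $u-2\eta\ge u/2$. Two such tubes overlap for a time of at most $8\delta/u$, so their intersection has volume at most $8\pi\delta^3/u$. Using $g_b\le f_b$ and $B\mu=\delta^2$, we obtain
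$$\frac{m^2}{66}\le\frac{8\pi}{\delta u}\sum_{x,x'\in U\text{ adjacent}}w(x)w(x').$$
The weights sum to $m$, so some $x$ has neighbours of total weight $\gtrsim\delta um$. ∎

### C. The structure of safe swarms

The next result is deterministic. It says that every safe swarm follows one of a short list of patterns, each of which restricts the speed as a function of the position.

**Proposition 1.** *Let $CK(\eta+r/H)\le m\le1$. There is a family $\mathcal A$ of subsets of $Q\times\mathcal S$ such that:*

1. *each member is a union of types and has relative measure at most $m$;*
2. *$\log\#\mathcal A\lesssim KL^2N/(dm)$;*
3. *for every $T$-safe set of robots in $Q$ with admissible velocities, one member contains all its pairs $(p_i,s_i)$.*

*Proof.* Work in one tile and put $m_0=m/2$. Given an independent set $I$, we run a weighted version of the algorithm in [13]. Start with $U$ equal to all vertices and $F=\emptyset$. While $m(U)>m_0$, take the first vertex $x$, in a fixed order, that satisfies the conclusion of Lemma 2.

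- If $x\notin I$, delete $x$ from $U$.
- If $x\in I$, add $x$ to $F$, and delete $x$ and its neighbours from $U$.

At the end, $I\subset F\cup U$. The final $U$ is determined by $F$, because running the algorithm on $F$ produces the same decisions.

To bound $\#F$, define
$$\Phi(U)=\mu\sum_{\text{types}}\Big(1+\frac12+\dots+\frac1\nu\Big),$$
where $\nu$ counts the vertices of $U$ of the given type, and absent types contribute zero. Then $\Phi(U)\le\ell\,m(U)$ for some $\ell\asymp L$. Deleting $k$ of the $\nu$ vertices of a type lowers $\Phi$ by at least $\mu k/\nu$, which is their weight. Each addition to $F$ thus lowers $\Phi$ by at least
$$\frac{c\delta}K\max\{m_0,\Phi/\ell\}^2.$$
While $\Phi>\ell m_0$, each addition raises $1/\Phi$ by at least $c\delta/(K\ell^2)$. Afterwards, each one lowers $\Phi$ by at least $c\delta m_0^2/K$. Both phases have $O(K\ell/(\delta m_0))$ additions, so
$$\#F\lesssim\frac{KL}{\delta m}.$$

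The types that occur in $F\cup U$ have relative measure at most $m_0+\mu\#F$. This is at most $m$, because $\mu\lesssim\delta^3$, $K\ge L$ and $m\ge CK\delta$ with $C$ large. There are $O(\delta^{-5})$ vertices, so the logarithm of the number of possible sets $F$ is $O(KL^2/(\delta m))$.

Let $\mathcal A$ consist of the sets obtained by choosing one such union of types in each of the at most $4\Lambda^2/H^2$ tiles. Since $\Lambda^2/(H^2\delta)\asymp N/d$, all three claims follow. ∎

We can now solve the first part of Problem 1.

**Theorem 1** (Capacity of collision cones). *Let Assumption 1 hold, with $d\ge1$, $H/r$ large and $K$ as in (2).*

1. *With probability at least $1-e^{-N^{3/4}}$,*
$$M_{T,\eta}\le C\gamma KN\big(\eta+d^{-1/2}\big).$$
2. *The probability that the whole swarm can be made $T$-safe is at most $\big(C\gamma K(\eta+L^2/d)\big)^N$.*
3. *If the swarm is uniform, then $\mathbb E M_{T,\eta}\ge cN(\eta+d^{-1/2})$.*

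*Proof.* In the original units, a cell has side between $r/11$ and $r/10$. Hence every $A\in\mathcal A$ satisfies
$$\sum_i\mathbb P\big((p_i,s_i)\in A\big)\le121\gamma Nm=:\nu.$$
By (1), both values of $m$ below meet the lower bound in Proposition 1. If $m>1$, the corresponding claim is trivial.

**1)** Take $m=CK(\eta+d^{-1/2})$ and $k=\lceil e^3\nu\rceil$. Since $K\ge L^2$, we have $\log\#\mathcal A\le Nm\le k$ for large $C$. By independence, a given $A$ contains at least $k$ robots with probability at most $\nu^k/k!\le e^{-2k}$. A union bound gives $\mathbb P(M_{T,\eta}\ge k)\le e^{-k}$. Finally, $k\ge N/\sqrt d\ge N^{3/4}$ by (1).

**2)** Take $m=CK(\eta+L^2/d)$, so that $\log\#\mathcal A\le N$. By the inequality of arithmetic and geometric means, a given $A$ contains all the robots with probability at most $(\nu/N)^N$. A union bound gives the claim.

**3)** Let $\sigma=d^{-1/2}/10$ and $z_i=(s_i-s)/(\Delta s)$. If $H=sT$, select the robots with $z_i\le\sigma$. Otherwise, select those with $0\le z_i-p_i^X/(2\Lambda)\le\sigma$, where $p_i^X$ is the first coordinate. Each robot is selected with probability $\sigma$, independently of its position.

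Give all selected robots heading $0$. Two of them can conflict only if they are within $r$ vertically and within $r+2\sigma H$ horizontally. In the second case, this is because a selected robot more than $2\sigma\Lambda$ ahead is faster. A selected robot therefore has at most
$$4\sigma nr(r+2\sigma H)\le4\sigma+8\sigma^2d<\tfrac12$$
conflicts in expectation. Keeping those with none gives $\mathbb EM_{T,\eta}\ge\sigma N/2$.

Alternatively, select the robots with $z_i\le\eta/10$ and give them the common admissible velocity $(s,0)$. Only pairs with $\|p_{ij}\|<r$ conflict, and the same argument gives $\mathbb EM_{T,\eta}\ge\eta N/20$. ∎

The next two corollaries concern constant speeds and an unlimited horizon, as in [1]. We write $M=M_{\infty,0}$ and take $N$ large. Probabilities refer to independent speeds, uniform on $\mathcal S$.

**Corollary 1** (Dense swarms). *Fix $b\ge1$ and any placement with mutual distances at least $r$ in a square of side $br\sqrt N$. Then $M\le C_bN^{3/4}\log^2N$ with probability at least $1-e^{-N^{3/4}}$, and*
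$$\mathbb P(M=N)\le\Big(\frac{C_b\log^4N}{\sqrt N}\Big)^N.$$
*For the $\sqrt N\times\sqrt N$ grid of spacing $r$, every choice of speeds gives $M\ge N^{3/4}$, and $\mathbb P(M=N)\ge N^{-N/2}$.*

*Proof.* Apply Theorem 1 with $\gamma=4b^2$ and $d=\sqrt N/b$. On the grid, each row contains at least $N^{1/4}$ robots with monotone speeds, by the Erdős–Szekeres theorem [15]. Send them along their row, with the fastest in front. All the rows are entirely increasing with probability $((\sqrt N)!)^{-\sqrt N}\ge N^{-N/2}$. ∎

**Corollary 2** (Critical spacing). *If all mutual distances are at least $6r\sqrt N$, then $M=N$ for every choice of speeds. Conversely, if $N$ is a square and $r\le D\le cr\sqrt N/\log^4N$, then some placement with mutual distances at least $D$ has $\mathbb P(M=N)\le2^{-N}$.*

*Proof.* The first part is an elementary count of blocked angles, in the spirit of [5]. Choose the headings in order of increasing speed. For $s_i\ge s_j$, the direction of $v_i-v_j$ is an injective function of $\theta_i$ where it is defined, and its derivative is
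$$\frac12+\frac{s_i^2-s_j^2}{2\|v_{ij}\|^2}\ge\frac12.$$
Robot $j$ thus forbids headings of measure at most $4\arcsin(r/\|p_{ij}\|)\le2\pi r/\|p_{ij}\|$. With mutual distances at least $D$, disc packing puts the $k$-th nearest robot at distance at least $D\sqrt k/3$. The total forbidden measure is less than $12\pi r\sqrt N/D$, which equals $2\pi$ for $D=6r\sqrt N$.

For the converse, arrange $N$ squares of side $D$ in a square grid of period $2D$, and place one robot uniformly in each. Then $\gamma=4$, $d=r\sqrt N/(2D)$ and $L\lesssim\log N$. Part 2 of Theorem 1 gives the bound on average over the placements, hence for one of them. ∎

**Remark 1** (Why a tornado is possible). Independence between positions and speeds is essential. In a rigidly rotating swarm, $p_{ij}^\top v_{ij}=0$, so $h\ge0$ even at dense packing. There, speed is proportional to the distance from the centre. Proposition 1 shows that some strong relation between speed and position is unavoidable. Corollary 1 measures its cost as a factor of about $N^{-1/2}$ in probability per robot, which is also the relative speed gap between adjacent rings of a dense tornado.

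## IV. Arbitrary controllers with bounded turn rate

We now separate the limits of the cone criterion from those of the vehicles. In this section,
$$R=s/\Omega,\qquad H=\sqrt{rR},\qquad d=nrH,\qquad L=\log(H/r).$$
The construction below uses a common turn as the default manoeuvre, as in [7]. As in [1], the faster robot of each pair does the avoiding, by moving outwards.

**Theorem 2** (Capacity under a turn-rate bound). *Let Assumption 1 hold, with $R/r$ large, $H\le\Lambda$ and $d\ge1$. With probability at least $1-e^{-N^{3/4}}$,*
$$M_\Omega\le C\gamma L^2\frac N{\sqrt d}.$$
*If the swarm is uniform, then $\mathbb EM_\Omega\ge cL^{-4}N/\sqrt d$, and periodic trajectories achieve this bound.*

*Proof.* **Upper bound.** Accelerations are at most $2s\Omega$. Up to time $T=H/(2s)$, each robot therefore stays within $s\Omega T^2=r/4$ of its initial straight-line motion. A collision-free set is thus $T$-safe for the collision distance $r/2$. Apply Theorem 1 with $r/2$, $H/2$, $d/4$ and $4\gamma$. If $d<4$, the bound is trivial.

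**Lower bound.** Take $r=s=1$, so that $n\le1$ and $d=n\sqrt R$. Identify the plane with $\mathbb C$, and set
$$q=\lceil\log_2(8R)\rceil,\qquad\tau=9\sqrt{qR},\qquad a=10q+3,$$
$$t_*=\frac\tau{20q},\qquad u_*=\frac{\pi a}{t_*},\qquad\omega=\frac1{2R},\qquad\Pi=\frac\pi\omega.$$
Among the robots with $s_i\le1+\Delta/\sqrt d$, select each independently with probability $\vartheta=c_0q^{-4}$, where $c_0$ is a small constant.

*Step 1: nominal orbits.* Give each selected robot the circular orbit
$$P_i(t)=p_i(0)+s_i\frac{e^{\mathrm i\omega t}-1}{\mathrm i\omega}.$$
We say that $i$ *meets* $j$ if $\min_t|P_i-P_j|\le a$, and we let $t_{ij}$ be a minimising time. For $|t-t_{ij}|\le\Pi$, the difference $P_i-P_j$ is at distance at least $\frac2\pi|s_i-s_j||t-t_{ij}|$ from its value at $t_{ij}$. Hence, if $|s_i-s_j|\ge u_*$,
$$|P_i(t)-P_j(t)|\le a\ \Longrightarrow\ |t-t_{ij}|\le t_*\pmod{2\Pi}. \tag{6}$$

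Call a selected robot $i$ *good* if:

- (G1) it meets no robot with $|s_i-s_j|<u_*$;
- (G2) no $t_{ij}$ is within $2\tau$ of $0$ modulo $\Pi$;
- (G3) it meets at most $R/(64q\tau)$ robots;
- (G4) no interval of length $4q\tau$ contains more than $q$ of the $t_{ij}$ modulo $\Pi$.

*Step 2: a selected robot is good with probability at least $1/2$.* Condition on robot $i$. Count the selected robots $j$ with $|s_i-s_j|\le u$ whose meeting time lies, modulo $\Pi$, in a given interval of length $\ell$. For fixed $s_j$, the point $p_j(0)$ must be within $a$ of one of two arcs of length at most $u\ell$. The expected count is therefore
$$\lesssim\vartheta nua(u\ell+a). \tag{7}$$

Taking $u=u_*\asymp q^{3/2}/\sqrt R$ and $\ell=\Pi$ shows that (G1) fails with probability $\lesssim\vartheta q^4$.

Taking $u=d^{-1/2}\ge R^{-1/4}$ covers all the selected robots. For $\ell\ge\tau$, the bound (7) is then $\lesssim\vartheta q\ell/\sqrt R$. By Markov's inequality, (G2) and (G3) fail with probability $\lesssim\vartheta q^{5/2}$.

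For (G4), it suffices to test at most $R$ fixed intervals of length $8q\tau$. Each count is a sum of independent indicators whose mean is $\lesssim\vartheta q^{5/2}$, hence at most $1/2$. Thus (G4) fails with probability at most $R2^{-q}\le1/8$.

For small $c_0$, the claim follows. The expected number of good robots is at least $\vartheta N/(2\sqrt d)$, and $q\asymp L$. It remains to keep all the good robots safe.

*Step 3: lateral offsets.* We define $\Pi$-periodic offsets $y_i(t)$ in order of increasing speed. On $\mathbb R/\Pi\mathbb Z$, form the union of the intervals $[t_{ij}-2\tau,t_{ij}+2\tau]$ over the slower good robots $j$ that $i$ meets. By (G3), this union has length at most $R/(16q)$. By (G4), each of its components contains at most $q$ of these meetings.

Set $y_i=0$ outside the union. On each component, let $y_i$ rise to a level $Y\in\{0,10,\dots,10q\}$ during the first $\tau$ time units, hold that level, and return to zero during the last $\tau$. With two parabolic arcs per ramp,
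$$|\dot y_i|\le20q/\tau=1/t_*,\qquad|\ddot y_i|\le40q/\tau^2<\omega.$$
Put $\zeta_{ij}=\operatorname{Im}\big(e^{-\mathrm i\omega t}(P_i-P_j)\big)$. Choose $Y$ so that each meeting in the component satisfies
$$|Y-y_j(t_{ij})-\zeta_{ij}(t_{ij})|\ge5. \tag{8}$$
This is possible because each meeting excludes at most one of the $q+1$ levels.

*Step 4: the true trajectories.* Use the heading $\theta_i=\omega t-\dot y_i/s_i$. Its rate is at most $2\omega=\Omega$ in absolute value. The velocity changes sign after time $\Pi$, so $p_i(t)$ is $2\Pi$-periodic.

Define the error $\epsilon_i=p_i-P_i+\mathrm ie^{\mathrm i\omega t}y_i$. It vanishes at $t=0$ by (G2), and
$$\dot\epsilon_i=s_ie^{\mathrm i\omega t}\big(e^{-\mathrm i\dot y_i/s_i}-1+\mathrm i\dot y_i/s_i\big)-\omega e^{\mathrm i\omega t}y_i.$$
Hence $|\dot\epsilon_i|\le\dot y_i^2/2+\omega y_i\le8q/R$. Within $[0,2\Pi]$, this derivative vanishes outside a set of length at most $R/(8q)$. By periodicity, $|\epsilon_i|\le1$ at all times.

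*Step 5: separation.* Let $i$ and $j$ be good, with $s_i>s_j$. If $|P_i(t)-P_j(t)|>a$, then $|p_i(t)-p_j(t)|>a-10q-2=1$.

Otherwise, by (G1), (6) and periodicity, we may assume that $|t-t_{ij}|\le t_*$. Between $t_{ij}$ and $t$, we have $y_i=Y$, and $y_j$ changes by at most $1$. Moreover, $|\dot\zeta_{ij}|\le\omega|P_i-P_j|\le\omega(a+t_*)$. Thus $\zeta_{ij}$ changes by at most $\omega t_*(a+t_*)\le1$ for large $R$. By (8),
$$|p_i(t)-p_j(t)|\ge|\zeta_{ij}(t)-y_i(t)+y_j(t)|-2\ge1.$$
No two good robots ever collide. ∎

**Remark 2** (The cost of an unlimited horizon). Fix $n$, $r$ and $R$ as in Theorem 2, and let a uniform swarm grow. Then $\mathbb EM_\Omega$ is of order $N$. By Theorem 1, a C3BF can certify only $O(N^{3/4}\log^2N)$ of these robots, whatever its adaptive radius and overtaking rule. Conversely, once $n$ exceeds $CL^4r^{-3/2}R^{-1/2}$, with high probability no controller and no choice of initial headings can save half of the swarm.

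## V. Conclusion

For uniformly placed robots with independent uniform speeds and $d\ge1$, the largest fraction that can be made safe is $d^{-1/2}$, up to logarithmic factors. For collision cones, $d$ is set by the prediction horizon. For arbitrary turn-limited controllers, it is set by the distance $\sqrt{rR}$. A large dense swarm must therefore be arranged according to its speeds before cones can certify it.

Three questions remain. The upper bound weakens for sparse deterministic placements, where $\gamma$ is large. The bound with brakes is informative only when $\eta$ and $d^{-1/2}$ are below $1/K$. Finally, the argument gives nothing for a fleet with only a few distinct speeds.
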